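\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate,1]{label=(\alph*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\td}{t_{\mathrm d}}
\newcommand{\ts}{t_\star}
\newcommand{\ii}{\mathrm{i}}

\title{The Exact Step-Size Limit of the Inexact General Descent Method\\ on Smooth Nonconvex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When objective values are unreliable, descent methods are often run with prescribed step sizes, which are kept small enough for each step to decrease the objective. We show that this restriction is not necessary on smooth nonconvex functions, and we find the exact limit. For the inexact general descent method of Macedo and Bueno, we compute a threshold $\ts$ in closed form from the Lipschitz constant, the direction constants and the relative error level. The gradients converge to zero for step sizes up to any bound below $\ts$, provided that each long step is surrounded by enough short ones. Conversely, every prescribed sequence with $\limsup t_k\ge\ts$ fails on some smooth function of two variables that is bounded below. The threshold always exceeds the largest step size that guarantees descent, and the ratio is unbounded as the directions become ill-conditioned. For gradient descent, the threshold is $3/L$ rather than $2/L$.
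\end{abstract}

\section{Introduction}\label{sec:intro}

In differential equation-constrained optimization (DECO), iterative solvers produce both the objective and its adjoint gradient, so neither is known exactly. This makes line searches difficult and favors step sizes that are fixed in advance. It is then natural to ask how large these step sizes may be.

The study of gradient errors goes back at least to Polyak \cite{polyak}. Carter \cite{carter} measured the error relative to the computed gradient, and Bertsekas and Tsitsiklis \cite{bt} treated general directions with diminishing step sizes. Khanh, Luong, Mordukhovich and Tran \cite{klmt} proved convergence of the gradient method with relative errors for nonsummable step sizes below a bound that does not exceed $2/L$. Errors with both a relative and an absolute part are analyzed in \cite{bcs} for fixed step sizes and in \cite{vtg} for adaptive ones. For exact gradients, tight nonconvex rates are available for step sizes below $2/L$ \cite{adz,rgp}.

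Macedo and Bueno \cite{mb} introduced the inexact general descent method (IGDM), in which the direction conditions involve only the computed gradient. They proved that the gradients tend to zero in two regimes. The first has relative errors and step sizes in an interval on which every step decreases the objective. The second has summable errors and diminishing step sizes.

Under convexity, descent at every step is known to be unnecessary. Young \cite{young} used very long steps on quadratics, and Grimmer \cite{grimmer} and Altschuler and Parrilo \cite{ap} did so on smooth convex functions. Their arguments do not apply without convexity, because a long step may cross a ridge and land in a higher basin, from which later steps never return.

We determine exactly how long a step can be before this causes failure. Let $\td$ be the largest step size that guarantees descent for the IGDM. We find an explicit $\ts>\td$ with two properties. Convergence persists when steps of any size below $\ts$ are taken infinitely often, as long as they are cushioned by short steps (Theorem~\ref{thm:main}). No prescribed sequence with $\limsup t_k\ge\ts$ converges on all smooth functions, whatever its other terms are (Theorem~\ref{thm:converse}). For gradient descent, $\ts=3/L$, and any steps bounded away from $2/L$ from below can serve as the cushion (Theorem~\ref{thm:gd}). To our knowledge, the result is new even in this case.

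The closest works are \cite{mb}, \cite{klmt}, \cite{grimmer} and \cite{ap}. Both convergence theorems of \cite{mb} are instances of Theorem~\ref{thm:main} without long steps. That part of our analysis is standard, and it parallels \cite[Theorem~4.1]{klmt}. From \cite{grimmer,ap} we take the idea of measuring progress over a group of iterations. The short steps also resemble classical spacer steps \cite{bertsekas}, but the classical theorem requires the other steps not to increase the objective. We use the known interpolation theory of smooth functions \cite{wells,legruyer,thg,ds}. The main new tools are a sharp bound on the level at which a descent path can stall (Lemma~\ref{lem:recovery}) and a planar configuration that attains it (Lemma~\ref{lem:jump}).

Section~\ref{sec:frame} describes the method and the two step-size limits. Section~\ref{sec:conv} develops the convergence theory, and Section~\ref{sec:opt} proves that it is optimal. Section~\ref{sec:final} discusses limitations and open questions.

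\section{Framework and Step-Size Limits}\label{sec:frame}

Let $F:\RR^m\to\RR$ be the objective, which in DECO is the reduced objective. The IGDM computes an approximation $\bar g_k$ of $g_k=\nabla F(z_k)$, selects a direction $s_k$, and sets
\[
z_{k+1}=z_k+t_ks_k,\qquad t_k>0 .
\]
All norms are Euclidean. We write $f_k=F(z_k)$ and $a_k=\norm{g_k}$.

\begin{assumption}\label{ass}
The function $F$ is bounded below and $L$-smooth, that is, $\nabla F$ is $L$-Lipschitz. There are constants $0<c_1\le c_2$ and $0\le\beta<c_1/c_2$, and numbers $\varepsilon_k\ge0$ with $\sum_k\varepsilon_k^2<\infty$, such that for all $k$
\begin{gather}
c_1\norm{\bar g_k}^2\le-\ip{\bar g_k}{s_k},\qquad \norm{s_k}\le c_2\norm{\bar g_k},\label{eq:dir}\\
\norm{\bar g_k-g_k}\le\beta\norm{\bar g_k}+\varepsilon_k .\label{eq:err}
\end{gather}
\end{assumption}

The conditions \eqref{eq:dir} are those of \cite{mb}, and \eqref{eq:err} includes both error models used there. Define
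\[
\chi=\cos\Bigl(\arccos\frac{c_1}{c_2}+\arcsin\beta\Bigr)\in(0,1],
\]
and, for $\rho\ge1$,
\begin{equation}\label{eq:T}
T(\rho)=\frac{c_1-\rho\beta c_2+\sqrt{(c_1-\rho\beta c_2)^2+c_2^2(\rho^2-1)(1-\beta^2)}}{Lc_2^2}.
\end{equation}
The two step-size limits are
\[
\td=T(1)=\frac{2(c_1-\beta c_2)}{Lc_2^2}\qquad\text{and}\qquad \ts=T(1+\chi).
\]
In the main special cases they take the following values.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\hline
Parameters & $L\td$ & $L\ts$\\
\hline
$c_1=c_2=1$, $\beta=0$ & $2$ & $3$\\
$c_1=c_2=1$ & $2(1-\beta)$ & $\bigl(2+\sqrt{1-\beta^2}\bigr)(1-\beta)$\\
$\beta=0$ & $2c_1/c_2^2$ & $\bigl(c_1+\sqrt{2c_1(c_1+c_2)}\bigr)/c_2^2$\\
\hline
\end{tabular}
\end{center}
In the last row, $\ts/\td=\frac12+\sqrt{(1+c_2/c_1)/2}$, which is unbounded.

\begin{remark}\label{rem:source}
The bounded-step theorem of \cite{mb} assumes $\varepsilon_k=0$ and $\beta<c_1/(c_2\sqrt{L+1})$. Its step sizes lie in a compact subset of
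\[
\bigl\{t:\ c_1t-\tfrac12(L+1)c_2^2t^2-\tfrac12\beta^2>0\bigr\}.
\]
This set is contained in $(0,\td)$, because $\frac12(c_2^2t^2+\beta^2)\ge\beta c_2t$. The diminishing-step theorem has $\beta=0$, summable $\varepsilon_k$, $\sum t_k=\infty$ and $\sum t_k^2<\infty$. In both cases $\limsup t_k<\td$.
\end{remark}

\section{Convergence Theory}\label{sec:conv}

We first collect estimates for a single step. We then study paths of short steps, and finally combine the two. Dividing $F$, $\bar g_k$, $s_k$ and $\varepsilon_k$ by $L$ and multiplying $t_k$ by $L$ leaves the iterates unchanged. Therefore, \emph{all lemmas and proofs take $L=1$.} In this section, $C$ denotes positive constants that depend only on $L,c_1,c_2,\beta$ and the stated step-size bounds.

\subsection{Mathematical Preliminaries}

For $x\in\RR^m$, set
\begin{align*}
p(x)&=x-\nabla F(x), & \phi(x)&=F(x)-\tfrac12\norm{\nabla F(x)}^2,\\
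q(x)&=x+\nabla F(x), & \psi(x)&=F(x)+\tfrac12\norm{\nabla F(x)}^2 .
\end{align*}
The following inequality is known \cite{wells,legruyer,thg}.

\begin{lemma}\label{lem:two}
If $F$ is $1$-smooth, then $\psi(x)\le\phi(y)+\frac14\norm{q(x)-p(y)}^2$ for all $x,y$. Equivalently, with $v=x-p(y)$ and $g=\nabla F(x)$,
\begin{equation}\label{eq:two}
4\bigl(F(x)-\phi(y)\bigr)\le\norm v^2+2\ip vg-\norm g^2 .
\end{equation}
\end{lemma}

\begin{proof}
The quadratic lower bound at $x$ and the quadratic upper bound at $y$ read
\begin{equation}\label{eq:quad}
\psi(x)-\tfrac12\norm{w-q(x)}^2\le F(w)\le\phi(y)+\tfrac12\norm{w-p(y)}^2,\qquad w\in\RR^m.
\end{equation}
Take $w=\frac12(q(x)+p(y))$.
\end{proof}

We call $s$ \emph{admissible for} $g$ if some $\bar g$ satisfies \eqref{eq:dir} and \eqref{eq:err} with $\varepsilon_k=0$. This property is preserved when $g$ and $s$ are scaled or orthogonally transformed together. The next lemma explains the quantities $\chi$ and $T$.

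\begin{lemma}\label{lem:geo}
Let $\kappa=c_2/\sqrt{1-\beta^2}$ and $\rho>1$.
\begin{enumerate}
\item If $s$ is admissible for $g$, then $-\ip gs\ge\chi\norm g\norm s$ and $\frac{c_1}{2}\norm g\le\norm s\le\frac{c_2}{1-\beta}\norm g$.
\item If $n,e$ are unit vectors with $\ip ne=-\chi$, then $\kappa e$ is admissible for $n$.
\item If $s$ is admissible for $g$ and $0\le t\le T(\rho)$, then $\norm{g+ts}\le\rho\norm g$. For $t=T(\rho)$, equality holds for some admissible pair in $\RR^2$ with $g\ne0$.
\end{enumerate}
In particular, $T$ is strictly increasing, and $\ts>\td$.
\end{lemma}

\begin{proof}
If $\bar g=0$, then $g=s=0$, so assume $\bar g\neq0$. The angle between $g$ and $\bar g$ is at most $\arcsin\beta$, and the angle between $\bar g$ and $-s$ is at most $\arccos(c_1/c_2)$. Also, $\norm g/\norm{\bar g}\in[1-\beta,1+\beta]$ and $\norm s/\norm{\bar g}\in[c_1,c_2]$. This proves (a). For (b), take $\bar g$ of norm $(1-\beta^2)^{-1/2}$ between $n$ and $-e$, at angle $\arcsin\beta$ from $n$. All three conditions then hold with equality.

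For (c), normalize $\norm{\bar g}=1$, and put $d=ts$ and $\lambda=\rho^2-1$. Then
\begin{align*}
\lambda\bigl(\rho^2\norm g^2-\norm{g+d}^2\bigr)&=\norm{\lambda g-d}^2-\rho^2\norm d^2,\\
\norm{\lambda g-d}&\ge\norm{\lambda\bar g-d}-\lambda\beta,\\
\norm{\lambda\bar g-d}^2-(\rho\norm d+\lambda\beta)^2&\ge\lambda\bigl[\lambda(1-\beta^2)+2(c_1-\rho\beta c_2)t-c_2^2t^2\bigr].
\end{align*}
The bracket is nonnegative on $[0,T(\rho)]$ and vanishes at $T(\rho)$. This gives the inequality. At $t=T(\rho)$, equality holds throughout if $\norm s=c_2$, $\ip{\bar g}s=-c_1$ and $g=\bar g-\beta(\lambda\bar g-d)/\norm{\lambda\bar g-d}$. Here $g\neq0$ because $\beta<1$.

If $1<\rho<\rho'$, the equality case for $\rho'$ shows that $T(\rho')>T(\rho)$. By continuity, $T$ is strictly increasing on $[1,\infty)$.
\end{proof}

\begin{lemma}\label{lem:one}
Suppose that Assumption~\ref{ass} holds, and let $\bar t<\td$. Then
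\begin{align}
|a_{k+1}-a_k|\le t_k\norm{s_k}&\le\tfrac{c_2}{1-\beta}\,t_k(a_k+\varepsilon_k),\label{eq:lip}\\
|f_{k+1}-f_k|+|a_{k+1}^2-a_k^2|&\le Ct_k(a_k+\varepsilon_k)^2&&\text{if }t_k\le\ts,\label{eq:var}\\
C^{-1}t_ka_k^2&\le f_k-f_{k+1}+Ct_k\varepsilon_k^2&&\text{if }t_k\le\bar t.\label{eq:desc}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:err},
\begin{equation}\label{eq:gbar}
\tfrac12(a_k-\varepsilon_k)\le\norm{\bar g_k}\le(a_k+\varepsilon_k)/(1-\beta).
\end{equation}
This gives \eqref{eq:lip}. Then \eqref{eq:var} follows, since $|f_{k+1}-f_k|\le a_kt_k\norm{s_k}+\frac12t_k^2\norm{s_k}^2$. If $t_k\le\bar t$, the quadratic upper bound yields
\[
f_{k+1}-f_k\le-\tfrac12c_2^2(\td-\bar t)\,t_k\norm{\bar g_k}^2+c_2t_k\varepsilon_k\norm{\bar g_k}.
\]
Young's inequality and $a_k^2\le8\norm{\bar g_k}^2+2\varepsilon_k^2$ give \eqref{eq:desc}.
\end{proof}

\subsection{Descent Paths}

In this subsection, $F$ is $1$-smooth and $\chi$ is an arbitrary number in $(0,1]$. We put
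\begin{equation}\label{eq:munu}
\mu=\sqrt{(1-\chi)/2},\qquad \nu=\sqrt{(1+\chi)/2}.
\end{equation}
Let $x:[0,\ell]\to\RR^m$ be a polygonal path parametrized by arc length, and let $a(\sigma)=\norm{\nabla F(x(\sigma))}$. We call $x$ a \emph{$\chi$-descent path} if $a>0$ everywhere and $\ip{\nabla F(x)}{\dot x}\le-\chi a$ away from the vertices. Its \emph{duration} is $\int_0^\ell d\sigma/a(\sigma)$.

The first estimate says that a large gradient at either end of such a path forces a decrease of $F$.

\begin{lemma}\label{lem:cost}
A $\chi$-descent path of duration at least $S$ satisfies
\[
F(x(0))-F(x(\ell))\ge\tfrac\chi2\bigl(1-e^{-2S}\bigr)\max\{a(0)^2,a(\ell)^2\}.
\]
\end{lemma}

\begin{proof}
The function $a$ is $1$-Lipschitz in $\sigma$. Hence $\log a$ is $1$-Lipschitz in the variable $u=\int d\sigma/a$. The decrease of $F$ is at least $\chi\int a\,d\sigma=\chi\int a^2\,du$. Integrating from the endpoint with the larger gradient, this is at least $\chi\max\{a(0)^2,a(\ell)^2\}\int_0^Se^{-2u}du$.
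\end{proof}

The second estimate is the core of the analysis. By \eqref{eq:quad}, the starting value of a path exceeds $\phi(y)$ by at most $\frac12\norm{x(0)-p(y)}^2$. We show that a long descent path reduces this bound by nearly the factor $1+\chi$.

\begin{lemma}\label{lem:recovery}
Let $2e^{-S}<1+\chi$. For every $\chi$-descent path of duration at least $S$ and every $y\in\RR^m$,
\[
F(x(\ell))-\tfrac\chi2a(\ell)^2\le\phi(y)+\frac{\norm{x(0)-p(y)}^2}{2(1+\chi)-4e^{-S}} .
\]
\end{lemma}

\begin{proof}
Let $E=F(x(\ell))-\frac\chi2a(\ell)^2-\phi(y)$. We may assume $E>0$. Replacing $F$ by $F(D\,\cdot)/D^2$ with $D=2\sqrt E$, and dividing all points by $D$, preserves smoothness and duration. So we may assume $E=\frac14$, and we must prove that $\norm{x(0)-p(y)}^2\ge\nu^2-e^{-S}$.

Along the path, write $v=x-p(y)$ and $n=\nabla F(x)/a$. Since $a$ is $1$-Lipschitz, $F(x)-\frac\chi2a^2$ is nonincreasing. Hence the equation
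\[
F(x)-\phi(y)=\tfrac14+\tfrac\chi2b^2
\]
defines a continuous, piecewise $C^1$ function $b\ge a$, and $\dot b\le-a/b$. Define
\begin{gather*}
\theta=\min\{b,\mu\},\qquad u=\mu-\theta,\qquad \alpha=1-2\mu\theta\in[\chi,1],\\
R^2=\nu^2+u^2=1-2\mu\theta+\theta^2,\qquad G=R^2-\norm v^2 .
\end{gather*}
The function $G$ is continuous and piecewise $C^1$, with
\begin{equation}\label{eq:Gdot}
\dot G\ge2ua/b-2\ip v{\dot x}.
\end{equation}

We claim that $\dot G\ge G/a$ wherever $G\ge0$, away from the vertices. Since $\ip n{\dot x}\le-\chi=2\mu^2-1$,
\[
\norm{\alpha\dot x+n}^2\le(1-\alpha)^2+4\mu^2\alpha=4\mu^2R^2 .
\]
At a point with $G\ge0$ we have $\norm v\le R$, and therefore
\begin{equation}\label{eq:cs}
\alpha\ip v{\dot x}+\ip vn\le2\mu R^2=\mu+\chi\theta+\alpha u .
\end{equation}
On the other hand, \eqref{eq:two} gives
\begin{equation}\label{eq:vn}
2a\ip vn\ge1+2\chi b^2+a^2-\norm v^2=G+2\mu\theta-\theta^2+2\chi b^2+a^2 .
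\end{equation}
Combining \eqref{eq:Gdot}, \eqref{eq:cs} and \eqref{eq:vn}, we obtain $\alpha a\dot G\ge G+W$, where
\[
W=2\mu\theta-\theta^2+2\chi b^2+a^2-2a(\mu+\chi\theta)-2\alpha u\,\frac ab\,(b-a).
\]
Substituting the value of $\theta$ gives
\[
W=\begin{cases}
(b-a)^2+2\alpha(b-a)(\mu-ua/b),& b\le\mu,\\[2pt]
(\mu-a)^2+2\chi(b^2-a\mu),& b>\mu .
\end{cases}
\]
Both expressions are nonnegative, because $a\le b$ and $u\le\mu$. As $0<\alpha\le1$, the claim follows.

If $G(0)>0$, the claim shows that $G$ stays positive and that $G(\ell)\ge e^SG(0)$. But $G\le R^2\le1$. Hence $G(0)\le e^{-S}$ in every case, and $\norm{v(0)}^2=R(0)^2-G(0)\ge\nu^2-e^{-S}$.
\end{proof}

\subsection{Convergence Analysis}

A \emph{$(\gamma,\tau)$-block} is a set of consecutive indices $\{i,\dots,j-1\}$ with a distinguished member $l$, its \emph{center}, such that
\[
t_k\le\gamma\quad(i\le k<j,\ k\ne l),\qquad \sum_{k=i}^{l-1}t_k\ge\tau,\qquad\sum_{k=l+1}^{j-1}t_k\ge\tau .
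\]
It is \emph{trimmed} if both sums are at most $\tau+\gamma$. Every block contains a trimmed block with the same center.

\subsubsection{Convergence under Long Step Sizes}

The next lemma shows that a block acts like a single descent step, even when its central step increases the objective.

\begin{lemma}\label{lem:block}
Let $\hat t<\ts$. There exist $\gamma\in(0,\td)$ and $\tau>0$, depending only on $c_1,c_2,\beta,\hat t$, such that under Assumption~\ref{ass} every trimmed $(\gamma,\tau)$-block with $t_l\le\hat t$ satisfies
\begin{equation}\label{eq:block}
C^{-1}\sum_{k=i}^{j-1}t_ka_k^2\le f_i-f_j+C\bar\varepsilon^{\,2},\qquad\text{where }\ \bar\varepsilon=\max_{i\le k<j}\varepsilon_k .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Choice of constants.} For $\beta'\in(\beta,c_1/c_2)$, let $\chi'$ and $T'$ denote $\chi$ and $T$ computed with $\beta'$. By continuity, we can choose $\beta'$ and $0<\chi_0<\chi_1<\chi_2<\chi'$ so that $\hat t\le T'(\rho)$ for $\rho=1+\chi_0$. Put $\eta=(\chi_1-\chi_0)/4$. Choose $S$ so large that
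\begin{equation}\label{eq:S}
\chi_2(1-e^{-2S})\ge\chi_1,\qquad 2(1+\chi_1)-4e^{-S}\ge2\rho,
\end{equation}
and set $\tau=8S/c_1$. Finally, choose $\gamma<\td$ so small that $\xi=\gamma c_2/(1-\beta')$ satisfies $\xi\le\frac12$ and $(\chi'-\xi)/(1+\xi)\ge\chi_2$.

Call an index $k$ of the block \emph{accurate} if $a_k>M_0\bar\varepsilon$, where $M_0=1+2/(\beta'-\beta)$. For such an index, \eqref{eq:gbar} gives $\varepsilon_k\le(\beta'-\beta)\norm{\bar g_k}$. Hence Lemma~\ref{lem:geo} applies to $(g_k,s_k)$ with $\beta'$ in place of $\beta$. If also $k\ne l$, the gradient stays within $\xi a_k$ of $g_k$ on the segment $[z_k,z_{k+1}]$. This segment is then a $\chi_2$-descent path, of duration at least $t_k\norm{s_k}/(2a_k)\ge c_1t_k/4$. Consequently, if all indices on one side of $l$ are accurate, their steps form a $\chi_2$-descent path of duration at least $2S$.

\emph{Reduction to the center.} Let $b_k=a_k+\bar\varepsilon$. By \eqref{eq:lip}, $|b_{k+1}-b_k|\le\frac{c_2}{1-\beta}t_kb_k$, and this is at most $\frac12b_k$ for $k\ne l$. The step sizes in a trimmed block have a bounded sum. Hence there is a constant $K\ge1$ such that
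\[
b_k\le Kb_l\ \ (i\le k\le j),\qquad b_k\ge b_l/K\ \ (i\le k\le l),\qquad b_k\ge b_{l+1}/K\ \ (l<k\le j).
\]
With \eqref{eq:var}, it follows that both $\sum_{k=i}^{j-1}t_ka_k^2$ and $|f_i-f_j|$ are at most $Cb_l^2$. It is therefore enough to prove
\begin{equation}\label{eq:goal}
\eta a_l^2\le f_i-f_j+C\bar\varepsilon^{\,2}.
\end{equation}
This is immediate if $a_l\le K(M_0+1)\bar\varepsilon/\eta$, so assume the opposite. Then every index with $b_k\ge\eta a_l/K$ is accurate.

\emph{The steps up to the center.} The indices $i,\dots,l$ are accurate. Lemma~\ref{lem:cost} and \eqref{eq:S} give
\begin{equation}\label{eq:before}
f_i\ge f_l+\tfrac{\chi_1}2a_l^2=\phi(z_l)+\bigl(\tfrac\rho2+2\eta\bigr)a_l^2 .
\end{equation}
Moreover, $v=z_{l+1}-p(z_l)=g_l+t_ls_l$ satisfies $\norm v\le\rho a_l$, by Lemma~\ref{lem:geo}(c).

\emph{The steps after the center.} Suppose first that $a_{l+1}\ge\eta a_l$. Then the remaining indices are accurate too. Split their path at a point $w$ into two parts of duration at least $S$. Apply Lemma~\ref{lem:cost} to the second part, and Lemma~\ref{lem:recovery}, with $\chi_1$ and $y=z_l$, to the first. By \eqref{eq:S},
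\[
f_j\le F(w)-\tfrac{\chi_1}2\norm{\nabla F(w)}^2\le\phi(z_l)+\frac{\norm v^2}{2\rho}\le\phi(z_l)+\tfrac\rho2a_l^2 .
\]
Suppose now that $a_{l+1}<\eta a_l$. Since $\rho\le2$, inequality \eqref{eq:two} gives
\[
f_{l+1}\le\phi(z_l)+\tfrac14\norm v^2+\tfrac12\norm v\,a_{l+1}\le\phi(z_l)+\bigl(\tfrac\rho2+\eta\bigr)a_l^2,
\]
and \eqref{eq:desc} gives $f_j\le f_{l+1}+C\bar\varepsilon^{\,2}$. In both cases, \eqref{eq:goal} follows from \eqref{eq:before}.
\end{proof}

We can now prove the convergence theorem.

\begin{theorem}\label{thm:main}
Let $\hat t<\ts$. There exist $\gamma\in(0,\td)$ and $\tau>0$, depending only on $L,c_1,c_2,\beta,\hat t$, with the following property. Suppose that Assumption~\ref{ass} holds, that $\sum_kt_k=\infty$, and that $t_k\le\hat t$ for all $k$. Suppose also that, for some $\bar t<\td$, the indices with $t_k>\bar t$ are centers of pairwise disjoint $(\gamma,\tau)$-blocks. Then
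\begin{enumerate}
\item $\displaystyle\sum_{k=0}^\infty t_k\norm{\nabla F(z_k)}^2\le C\Bigl(F(z_0)-\inf F+\sum_{k=0}^\infty\varepsilon_k^2\Bigr)$;
\item $F(z_k)$ converges, $\nabla F(z_k)\to0$ and $\bar g_k\to0$.
\end{enumerate}
In particular, all limit points of $(z_k)$ are stationary.
\end{theorem}

\begin{proof}
Take $\gamma$ and $\tau$ from Lemma~\ref{lem:block}, and trim the blocks. Every index outside the trimmed blocks has $t_k\le\max\{\bar t,\gamma\}<\td$. Add \eqref{eq:desc} over these indices and \eqref{eq:block} over the blocks, in their natural order. The function values telescope, and (a) follows.

By (a) and \eqref{eq:var}, the sequences $(f_k)$ and $(a_k^2)$ have summable increments, so they converge. The limit of $a_k^2$ is zero, because $\sum t_ka_k^2<\infty$ and $\sum t_k=\infty$. Finally, $\bar g_k\to0$ by \eqref{eq:gbar}.
\end{proof}

\begin{remark}
Part (b) needs the step-size hypotheses only from some index on. By Remark~\ref{rem:source}, it contains the convergence statements of both theorems of \cite{mb}, and the monotonicity asserted there follows from \eqref{eq:desc}. It also allows relative errors with diminishing step sizes, a case left open in \cite{mb}.
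\end{remark}

\begin{remark}
The constants do not depend on the dimension, and long steps may occur periodically. Fix the parameters and let $\hat t=\ts-\epsilon$. Since $\chi$ and $T$ are locally Lipschitz in the relevant range, the gaps between $\chi_0,\chi_1,\chi_2,\chi'$ can be taken of order $\epsilon$. The proof then gives $\gamma$ of order $\epsilon$ and $\tau=O(\log(1/\epsilon))$.
\end{remark}

\subsubsection{Convergence of the Gradient Method}

For gradient descent, the steps around a long step need not be small.

\begin{theorem}\label{thm:gd}
Let $c_1=c_2=1$, $\beta=0$ and $\varepsilon_k=0$, so that $z_{k+1}=z_k-t_k\nabla F(z_k)$. Then, for every $\hat t<3/L$ and \emph{every} $\gamma\in(0,2/L)$, there exists $\tau>0$ for which Theorem~\ref{thm:main} holds.
\end{theorem}

\begin{proof}
It suffices to prove \eqref{eq:block}, and we may assume $\hat t\ge2$. Put $\Sigma=(2-\gamma)\tau$. On each side of the center, $\sum t_k(2-t_k)\ge\Sigma$. For an index $k\ne l$ of the block, write $t=t_k$, $g=g_k$ and $a=a_k$. Recall that
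\begin{equation}\label{eq:gddesc}
f_k-f_{k+1}\ge\tfrac12t(2-t)a^2 .
\end{equation}

\emph{The steps before the center.} Let $w=g_{k+1}-g$. Lemma~\ref{lem:two} gives
\[
f_{k+1}-f_k\le-ta^2-\tfrac t2\ip gw+\tfrac14\bigl(t^2a^2-\norm w^2\bigr).
\]
Since $\norm w\le ta$, the factor $\frac14$ may be increased to $\frac{2+t}{4t}$. Adding $\ip gw+\frac12\norm w^2$ to both sides then yields
\[
\psi(z_{k+1})-\psi(z_k)\le-\tfrac{2-t}{4t}\norm{w-tg}^2\le0 .
\]
By \eqref{eq:gddesc}, some $k\in[i,l)$ has $\frac12a_k^2\le(f_i-f_l)/\Sigma$. Thus $\psi(z_l)\le\psi(z_k)\le f_i+(f_i-f_l)/\Sigma$, which means that
\begin{equation}\label{eq:gdbefore}
f_i-f_l\ge\frac{\Sigma}{2(1+\Sigma)}\,a_l^2 .
\end{equation}

\emph{The steps after the center.} Let $\lambda_j=\frac14$ and $\lambda_k=\bigl(1-\frac18t_k(2-t_k)\bigr)\lambda_{k+1}$. We prove by backward induction that, for $l<k\le j$,
\begin{equation}\label{eq:ind}
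f_j-\phi(y)\le\bigl(\tfrac14+\lambda_k\bigr)\norm{z_k-p(y)}^2\qquad\text{for all }y .
\end{equation}
For $k=j$ this is \eqref{eq:quad}. Assume it for $k+1$, and put
\[
\lambda=\lambda_{k+1},\qquad\theta=t/2,\qquad v=z_k-p(y),\qquad X=\ip vg-\theta a^2 .
\]
The induction hypothesis at $y$ reads
\begin{equation}\label{eq:B}
f_j-\phi(y)\le\bigl(\tfrac14+\lambda\bigr)\bigl(\norm v^2-4\theta X\bigr).
\end{equation}
The induction hypothesis at $z_k$, combined with \eqref{eq:two}, gives
\[
f_j-\phi(y)\le\tfrac14\norm v^2+\tfrac12X+\bigl[\lambda(1-t)^2-\tfrac14(2-t)(1+t)\bigr]a^2 .
\]
As $\lambda\le\frac14$, the bracket is at most $\lambda(2t^2-3t-1)$. This is at most $\lambda\theta^3$, since $t^3-8(2t^2-3t-1)=(2-t)(4+14t-t^2)\ge0$. Also, $\norm{v-\theta g}^2\ge0$ means that $\theta^2a^2\le\norm v^2-2\theta X$. Therefore
\begin{equation}\label{eq:A}
f_j-\phi(y)\le\bigl(\tfrac14+\lambda\theta\bigr)\norm v^2+\bigl(\tfrac12-2\lambda\theta^2\bigr)X,
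\end{equation}
where the coefficient of $X$ lies in $[0,\frac12]$. Use \eqref{eq:A} if $X\le\lambda(1-\theta)\norm v^2$, and \eqref{eq:B} otherwise. Either way,
\[
f_j-\phi(y)\le\bigl(\tfrac14+\lambda-\tfrac12\lambda\theta(1-\theta)\bigr)\norm v^2,
\]
which is \eqref{eq:ind}.

\emph{Conclusion.} Take $k=l+1$ and $y=z_l$ in \eqref{eq:ind}, and use \eqref{eq:gdbefore}. Since $\lambda_{l+1}\le\frac14e^{-\Sigma/8}$,
\[
f_i-f_j\ge\Bigl[\frac12+\frac{\Sigma}{2(1+\Sigma)}-\frac{1+e^{-\Sigma/8}}4(\hat t-1)^2\Bigr]a_l^2 .
\]
The bracket is positive for large $\tau$, because $\hat t<3$. We also have $f_i-f_j\ge\frac{2-\gamma}2\sum_{k\ne l}t_ka_k^2-\frac32a_l^2$, by the quadratic upper bound. A convex combination of these two inequalities gives \eqref{eq:block}.
\end{proof}

\section{Optimality of the Step-Size Limit}\label{sec:opt}

We now show that $\ts$ cannot be increased. We prescribe positions, gradients and values along segments in the plane, and then interpolate them. Each long step will restore, up to a summable loss, the decrease produced by the other steps. Throughout, $\mu$ and $\nu$ are given by \eqref{eq:munu}, with $\chi$ as in Section~\ref{sec:frame}.

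\subsection{Smooth Interpolation}

A \emph{jet} is a triple $J=(x,g,f)$ consisting of a position, a gradient and a value. Define $p,q,\phi,\psi$ for a jet as in Section~\ref{sec:conv}, and set
\begin{gather*}
A(J)=\psi-\tfrac14\norm q^2,\qquad B(J)=\phi+\tfrac14\norm p^2,\\
Q(J,J')=A(J')-B(J)+\tfrac12\ip p{q'}=\psi'-\phi-\tfrac14\norm{q'-p}^2,\\
\Delta(J,J')=\bigl|f'-f-\tfrac12\ip{g+g'}{x'-x}\bigr|+\tfrac14\norm{g'-g}^2 .
\end{gather*}
A family of jets is \emph{$\Lambda$-compatible} if $\Delta(J,J')\le\frac\Lambda4\norm{x'-x}^2$ for all its pairs. Expanding the squares shows that
\[
\max\{Q(J,J'),Q(J',J)\}=\Delta(J,J')-\tfrac14\norm{x'-x}^2 .
\]
Thus $1$-compatibility means that $Q\le0$ for all ordered pairs. The following lemma is known \cite{wells,legruyer,thg}; for the lower bound, compare \cite{ds}. We include a short proof.

\begin{lemma}\label{lem:interp}
For every $1$-compatible family with $\phi_*=\inf\phi>-\infty$, there is a $1$-smooth function $F\ge\phi_*$ with $F(x)=f$ and $\nabla F(x)=g$ for each of its jets.
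\end{lemma}

\begin{proof}
The convex function $h(y)=\sup_J\{\ip py-B(J)\}$ satisfies $h(y)\le\norm y^2-\phi_*$. Define
\[
F(x)=\tfrac12\norm x^2-\min_y\bigl\{h(y)+\norm{x-y}^2\bigr\},
\]
and let $P(x)$ be the minimizer. Taking $y=x/2$ shows that $F\ge\phi_*$. The minimum is a Moreau envelope with gradient $2(x-P(x))$, and $P$ is firmly nonexpansive \cite{bc}. Hence $\nabla F(x)=2P(x)-x$ is $1$-Lipschitz.

For a jet $J'$ of the family, $\ip p{q'/2}-B(J)=Q(J,J')-A(J')\le-A(J')$, with equality for $J=J'$. So $h(q'/2)=-A(J')$ and $2(x'-q'/2)=p'\in\partial h(q'/2)$. It follows that $P(x')=q'/2$, which gives $\nabla F(x')=g'$ and $F(x')=f'$.
\end{proof}

A \emph{track} is a family of jets
\[
\Bigl(x_0+\sigma e,\ \ a(\sigma)n,\ \ f^0-\chi\int_0^\sigma a\Bigr),
\]
where $\sigma$ ranges over an interval, $n$ and $e$ are unit vectors with $\ip ne=-\chi$, and $a\ge0$ is the \emph{profile}. By Lemma~\ref{lem:geo}(b), the IGDM can move along a track according to
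\begin{equation}\label{eq:track}
\sigma_{k+1}=\sigma_k+\kappa t_ka(\sigma_k).
\end{equation}

\begin{lemma}\label{lem:track}
Let $0<\Lambda\le1$.
\begin{enumerate}
\item The scaling $(x,g,f)\mapsto(x/\Lambda,g,f/\Lambda)$ maps $1$-compatible families to $\Lambda$-compatible ones.
\item A track with a $\Lambda$-Lipschitz profile is $\Lambda$-compatible.
\item Where the profile is affine with slope $\pm1$, the quantities $p,q,A,B$ are affine in $\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
The scaling multiplies $\Delta$ by at most $1/\Lambda$ and squared distances by $1/\Lambda^2$, which proves (a). By (a), it suffices to prove (b) for $\Lambda=1$. For $\sigma<\sigma'$,
\[
\Delta=\chi\Bigl|\int_\sigma^{\sigma'}a-\frac{a(\sigma)+a(\sigma')}2(\sigma'-\sigma)\Bigr|+\frac14\bigl(a(\sigma')-a(\sigma)\bigr)^2 .
\]
Since $\chi\le1$, Lemma~\ref{lem:two} applied to a primitive of $a$ bounds this by $\frac14(\sigma'-\sigma)^2$. In (c), $p$ and $q$ are clearly affine, and
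\[
\ddot A=-\chi\dot a+1-\tfrac12\norm{e+\dot an}^2=0,\qquad \ddot B=-\chi\dot a-1+\tfrac12\norm{e-\dot an}^2=0. \qedhere
\]
\end{proof}

\subsection{Construction of an Extremal Step}

Let $\rho\ge\sqrt{1+\chi}$ and $D=\rho/\nu$, so that $D^2\ge2$. Assume that
\begin{equation}\label{eq:cases}
\text{either}\quad 0\le4\nu^2-D^2\le\chi^2/4,\qquad\text{or}\quad\chi=1\ \text{ and }\ \rho\ge2 .
\end{equation}
The first alternative holds when $\rho$ is slightly below $1+\chi=2\nu^2$. In both cases, $D\mu\le1$.

Identify $\RR^2$ with $\mathbb C$, and let $\zeta=\nu+\ii\mu$. By Lemma~\ref{lem:geo}, after a reflection if necessary, there is a direction $s$ admissible for the gradient $1$ such that
\begin{equation}\label{eq:XY}
1+T(\rho)s=\rho w=X+\ii Y,\qquad|w|=1,\qquad X\le1,\qquad Y\ge0 .
\end{equation}
For $r\ge0$, and with $(\cdot)_+$ denoting the positive part, define the \emph{incoming} and \emph{outgoing} jets
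\begin{align*}
I(r)&=\Bigl(1+r\bar\zeta^{\,2},\ \ (1-r)_+,\ \ \nu^2-\tfrac\chi2(1-r)_+^2\Bigr),\\
O(r)&=\Bigl(w(\rho+\ii r),\ \ -\ii w\zeta^2(D\mu-r)_+,\ \ \tfrac14D^2+\tfrac\chi2(D\mu-r)_+^2\Bigr).
\end{align*}
Since $\operatorname{Re}\zeta^2=\chi$, these are tracks, with $\sigma=-r$ and $\sigma=r$ respectively. A step of size $T(\rho)$ leads from $I(0)$ to $O(0)$. We call the jets with zero gradient \emph{flat}. Their values are $\nu^2$ on the incoming track and $D^2/4$ on the outgoing one. These two levels agree exactly when $\rho=1+\chi$.

\begin{lemma}\label{lem:jump}
The jets $I(r)$ and $O(r')$, $r,r'\ge0$, form a $1$-compatible family. Their positions $x$ and $x'$ satisfy
\begin{equation}\label{eq:sep}
|x-x'|\ge\tfrac\chi2\max\{1,r,r'\}.
\end{equation}
\end{lemma}

\begin{proof}
Write $w=e^{\ii\omega}$ with $\omega\in[0,\pi]$. By \eqref{eq:XY}, $\cos\omega\le(1+\chi)^{-1/2}$. The argument of $x$ lies in $[-\arccos\chi,0]$, and that of $x'$ lies in $[\omega,\omega+\pi/2]$. So the angle between $x$ and $x'$ is at least $\min\{\omega,\arcsin\chi\}$, whose sine is at least $\chi/2$. Since $|x|\ge\max\{1,r\}$ and $|x'|\ge r'$, we obtain \eqref{eq:sep}.

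Pairs on the same track are covered by Lemma~\ref{lem:track}(b). For the other pairs, Lemma~\ref{lem:track}(c) shows that $Q$ is affine in $r\in[0,1]$ and in $r'\in[0,D\mu]$ separately. It therefore suffices to consider $I_0=I(0)$, $O_0=O(0)$ and the flat jets. Let $O_*=O(D\mu)$ be the first flat outgoing jet. Direct computation gives
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccc}
 & p & q & A & B\\\hline
I_0 & 0 & 2 & 0 & 0\\
O_0 & \chi Dw\zeta & (X+\ii Y)(2-\chi-\ii\chi\mu/\nu) & 0 & \chi D^2/2\\
O_* & Dw\zeta & Dw\zeta & 0 & D^2/2\\
\text{flat }(x,0,f) & x & x & f-|x|^2/4 & f+|x|^2/4
\end{array}
\]
Flat incoming jets have $|x|\ge2\nu$, and flat outgoing jets have $|x'|\ge D$. Hence $A\le0$ for all the jets under consideration. Five kinds of ordered pairs remain.

\emph{Two flat jets.} We need $|D^2-4\nu^2|\le|x-x'|^2$. In the first case of \eqref{eq:cases}, this follows from \eqref{eq:sep}. In the second case $s$ is real, so $w=-1$ and $|x-x'|\ge\rho=D\ge2\nu$.

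\emph{First jet $I_0$.} Here $Q(I_0,J')=A(J')\le0$.

\emph{A flat outgoing jet $J'$, then $I_0$.} Since $\operatorname{Re}x'=X-r'\sin\omega\le1$,
\[
Q(J',I_0)=\operatorname{Re}x'-B(J')\le1-D^2/2\le0 .
\]

\emph{First jet $O_0$.} If $J$ is $I_0$ or a flat incoming jet, the table and the preceding cases give
\[
Q(O_0,J)=(1-\chi)A(J)+\chi Q(O_*,J)\le0 .
\]

\emph{A flat incoming jet $I(r)$, then $O_0$.} Here $r\ge1$. With $q$ taken from the row of $O_0$,
\begin{align*}
\ip xq&=\bigl[2-\chi+r\chi(3-2\chi)\bigr]X-\frac\mu\nu\bigl[r(2+\chi-2\chi^2)-\chi\bigr]Y\\
&\le2-\chi+r\chi(3-2\chi),
\end{align*}
because both brackets are nonnegative. Since $|x|^2=1+2\chi r+r^2$,
\[
2Q(I(r),O_0)=\ip xq-2\nu^2-\tfrac12|x|^2\le\tfrac12-2\chi+2\chi(1-\chi)r-\tfrac12r^2 .
\]
The right-hand side decreases for $r\ge1$, and it equals $-2\chi^2$ at $r=1$.
\end{proof}

The method cannot move along a flat part, so we raise the profiles slightly. First scale the configuration as in Lemma~\ref{lem:track}(a), with $\Lambda<1$, and let $r$ again denote arc length. Then replace the incoming and outgoing profiles by
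\[
\max\{1-\Lambda r,\eta\}\qquad\text{and}\qquad\max\{D\mu-\Lambda r,\eta'\},
\]
keeping the positions and the two values at $r=0$. We call the result a \emph{jump} with \emph{scale} $\Lambda$ and \emph{floors} $\eta,\eta'\in[0,1]$. Its two tracks are connected by an admissible step of size $T(\rho)/\Lambda$, taken where the gradient has norm one. All its gradients have norm at most one, and \eqref{eq:sep} still holds.

\begin{lemma}\label{lem:floor}
For every $\bar\Lambda<1$ there is $\bar\eta\in(0,1]$, depending only on $\chi$ and $\bar\Lambda$, such that every jump with $\Lambda\le\bar\Lambda$ and $\eta,\eta'\le\bar\eta$ is $\frac{1+\bar\Lambda}2$-compatible.
\end{lemma}

\begin{proof}
Pairs on the same track are $\Lambda$-compatible. Consider a pair on different tracks, at distance $\ell$. With zero floors, it satisfies $\Delta\le\bar\Lambda\ell^2/4$. The floors change each gradient by at most $\bar\eta$, and the two values by at most $\bar\eta r$ and $\bar\eta r'$. So $\Delta$ changes by at most $\bar\eta(r+r'+\ell+2)$. By \eqref{eq:sep}, this is at most $\bar\eta\ell^2$ times a constant depending only on $\chi$.
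\end{proof}

\subsection{Failure at and beyond the Limit}

Chaining infinitely many jumps yields the converse of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:converse}
Let $m\ge2$, $L>0$, $0<c_1\le c_2$ and $0\le\beta<c_1/c_2$. Let $(t_k)$ be any positive sequence with $\limsup t_k\ge\ts$. Then there exist an $L$-smooth function $F:\RR^m\to\RR$, bounded below, and a run of the IGDM with these step sizes that satisfies Assumption~\ref{ass} with $\varepsilon_k=0$, such that $\nabla F(z_k)\not\to0$.
\end{theorem}

\begin{proof}
It suffices to treat $m=2$. Note that $\sum t_k=\infty$.

\emph{Available jumps.} We need a number $\underline\Lambda>0$ and, for each $j\ge1$, a number $\bar\Lambda_j<1$ and an infinite index set $\mathcal K_j$ with the following property. For every $k\in\mathcal K_j$, some jump has step size $t_k$, scale $\Lambda\in[\underline\Lambda,\bar\Lambda_j]$, and
\begin{equation}\label{eq:level}
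D^2/4-\nu^2\ge-2^{-j}.
\end{equation}
If $(t_k)$ is bounded, choose $\rho_j<1+\chi$ so close to $1+\chi$ that $\rho_j\ge\sqrt{1+\chi}$ and that \eqref{eq:cases} and \eqref{eq:level} hold. Take
\[
\mathcal K_j=\bigl\{k:\ t_k\ge\tfrac12(T(\rho_j)+\ts)\bigr\},\qquad\Lambda=T(\rho_j)/t_k .
\]
Then $\underline\Lambda=\td/\sup_kt_k$ and $\bar\Lambda_j=2T(\rho_j)/(T(\rho_j)+\ts)$ work.

If $(t_k)$ is unbounded, replace $(c_1,c_2,\beta)$ by $(c_1,c_1,0)$ for the rest of the proof. This only shrinks the set of admissible directions. Now $\chi=1$ and $T(\rho)=(1+\rho)/c_1$. Take $\mathcal K_j=\{k:c_1t_k\ge6\}$, $\Lambda=\frac12$ and $\rho=c_1t_k/2-1$.

In both cases, let $\bar\eta_j$ be given by Lemma~\ref{lem:floor} for $\bar\Lambda_j$, and put $r_0=1/\underline\Lambda$.

\emph{The induction.} We construct indices $-1=k_0<k_1<\cdots$ and tracks numbered $0,1,\dots$. Track $j$ will carry the iterates with $k_j<k\le k_{j+1}$, and for $j\geq 1$ step $k_j$ will be a jump with parameters $\Lambda_j,D_j$. At stage $j$, we have the finite tracks $0,\dots,j-1$ and an infinite outgoing track with profile
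\[
\max\{D_j\mu-\Lambda_j\sigma,\ \eta\},\qquad\sigma\ge0,
\]
whose floor $\eta$ is not yet fixed. The induction hypothesis is that all these jets are $1$-compatible for every $\eta\in[0,\bar\eta_j]$. Stage $0$ consists of a single track, with $D_0=0$ and $\Lambda_0=\bar\eta_0=1$.

To pass to stage $j+1$, cut the outgoing track at a length $R>2r_0$ and give it the profile
\begin{equation}\label{eq:profile}
a_\eta(\sigma)=\max\bigl\{D_j\mu-\Lambda_j\sigma,\ \eta,\ 1-\Lambda_{j+1}(R-\sigma)\bigr\}.
\end{equation}
Here $\Lambda_{j+1}$ is the scale of the jump associated with an index $k_{j+1}\in\mathcal K_{j+1}$. The jets with $\sigma\le R-r_0$ are unchanged. Those with $\sigma\ge r_0$ form part of the incoming track of the new jump, up to an isometry and an additive constant in the values. Attach the outgoing track of that jump in the corresponding position, with a floor $\eta'\le\bar\eta_{j+1}$. We choose $R$, then $k_{j+1}$, and then $\eta$.

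\emph{Choice of $R$.} We claim that, for large $R$, the new family is $1$-compatible for all $k_{j+1}\in\mathcal K_{j+1}$, $\eta\le\min\{\bar\eta_j,\bar\eta_{j+1}\}$ and $\eta'\le\bar\eta_{j+1}$. The induction hypothesis and Lemma~\ref{lem:floor} cover all pairs except the following ones:
\begin{itemize}
\item $J$ lies on an earlier track, or on track $j$ with $\sigma\le r_0$;
\item $J'$ lies on track $j$ with $\sigma\ge R-r_0$, or on the new outgoing track.
\end{itemize}
Let $J^\circ$ be the jet of track $j$ at $\sigma=r_0$, and let $\ell$ be the distance between the positions of $J^\circ$ and $J'$. By \eqref{eq:sep}, $\ell\ge\frac\chi2(R-2r_0)$. The jets $J$ and $J^\circ$ lie in a bounded set that does not depend on $R,k_{j+1},\eta,\eta'$, and all gradients have norm at most one. Hence, with a constant $C_j$ independent of these choices,
\[
\Delta(J,J')\le\Delta(J^\circ,J')+C_j(1+\ell)\le\frac{1+\bar\Lambda_{j+1}}8\,\ell^2+C_j(1+\ell),
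\]
while $|x-x'|\ge\ell-C_j$. Since $\bar\Lambda_{j+1}<1$, the claim follows.

Next consider the recursion \eqref{eq:track} with $\sigma_{k_j+1}=0$ and profile $(D_j\mu-\Lambda_j\sigma)_+$. Its orbit is bounded, because it stops moving once it reaches $[r_0,\infty)$. Fix $R$ so large that the claim holds and this orbit stays below $R-r_0$.

\emph{Choice of $k_{j+1}$ and $\eta$.} Let $\eta^*=\min\{\bar\eta_j,\bar\eta_{j+1},2^{-j}/R\}$, and choose $k_{j+1}\in\mathcal K_{j+1}$ with
\[
\kappa\eta^*\sum_{k_j<k<k_{j+1}}t_k\ge R .
\]
Run \eqref{eq:track} from $\sigma_{k_j+1}=0$, using formula \eqref{eq:profile} for all $\sigma\ge0$. The position $\sigma_{k_{j+1}}$ is continuous in $\eta$. It is smaller than $R$ for $\eta=0$, and at least $R$ for $\eta=\eta^*$. Fix $\eta\in(0,\eta^*]$ with $\sigma_{k_{j+1}}=R$. The orbit is increasing, so it stays on the track and reaches its end exactly at index $k_{j+1}$. This completes the induction.

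\emph{Boundedness from below.} For $j\ge1$, track $j$ starts at the value
\[
f_{k_j}+\Lambda_j^{-1}\bigl(\tfrac14D_j^2+\tfrac\chi2D_j^2\mu^2-\tfrac12\bigr).
\]
Along it, the value decreases by
\[
\chi\int_0^Ra_\eta\le\frac{\chi D_j^2\mu^2}{2\Lambda_j}+2^{-j}+\frac\chi{2\Lambda_{j+1}} .
\]
By \eqref{eq:level}, the numbers $H_j=f_{k_j}+\chi/(2\Lambda_j)$ therefore satisfy
\[
H_{j+1}-H_j\ge\Lambda_j^{-1}\bigl(D_j^2/4-\nu^2\bigr)-2^{-j}\ge-(r_0+1)2^{-j}.
\]
So the values $f_{k_j}$ are bounded below. The smallest value on each track is its last one, and the gradients are bounded. Hence $\inf\phi>-\infty$ over all tracks.

Any two jets belong to a common stage, so the union of the tracks is $1$-compatible. Lemma~\ref{lem:interp} provides $F$. All steps are admissible for this function, and $\norm{\nabla F(z_{k_j})}=1$ for every $j\ge1$.
\end{proof}

Fix $m\ge2$ and the parameters $L,c_1,c_2,\beta$. Call a step-size sequence \emph{safe} if $\nabla F(z_k)\to0$ for every function and every run that satisfy Assumption~\ref{ass}.

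\begin{corollary}\label{cor}
\leavevmode
\begin{enumerate}
\item Suppose that $t_k\to0$ outside a set of indices $l_1<l_2<\cdots$, and that $\sum_{l_i<k<l_{i+1}}t_k\to\infty$ as $i\to\infty$. Then $(t_k)$ is safe if and only if $\limsup t_k<\ts$.
\item The values of $\limsup t_k$ over all safe sequences form exactly the interval $[0,\ts)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:converse}, every safe sequence has $\limsup t_k<\ts$. Conversely, in (a), choose $\hat t\in(\limsup t_k,\ts)$. For large $i$, the indices $l_i$ are centers of disjoint $(\gamma,\tau)$-blocks. Theorem~\ref{thm:main} then applies to a tail of the sequence, with $\bar t=\gamma$. Sequences of this kind attain every value in $[0,\ts)$, which proves (b).
\end{proof}

\begin{remark}
If $\beta\ge c_1/c_2$, no step-size sequence guarantees convergence. Take $F(z)=\frac L2\norm z^2$. When $c_1<c_2$, the construction in Lemma~\ref{lem:geo}(b), with error level $c_1/c_2$, gives admissible directions orthogonal to the gradient. When $c_1=c_2$, we have $\beta\ge1$, so $\bar g_k$ may be an arbitrarily large multiple of $g_k$. In both cases, $\norm{z_k}$ can be kept nondecreasing.
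\end{remark}

\section{Final Remarks and Future Research}\label{sec:final}

This work determined the exact range of error levels and step sizes in which the IGDM can be guaranteed to converge on smooth nonconvex functions in dimension at least two. The error level must satisfy $\beta<c_1/c_2$, and the step sizes must satisfy $\limsup t_k<\ts$. Geometrically, a displacement $d$ is certain to decrease the objective when $\norm{\nabla F+Ld}<\norm{\nabla F}$. Cushioning it with short steps enlarges the radius of this ball by the factor $1+\chi$, and no schedule achieves more. The analysis requires no function values, and it applies to adjoint gradients computed with the tolerances of \cite{mb}.

The results have several limitations. They enlarge the set of convergent schedules but do not improve the worst-case rate, and we report no numerical experiments. Theorem~\ref{thm:converse} concerns step sizes prescribed in advance, not rules that react to the observed gradients. Its iterates are unbounded, so it refutes convergence of the gradients without exhibiting a nonstationary limit point.

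Natural next questions are to find the shortest cushion that a given long step requires, to characterize all safe periodic schedules, and to compute the threshold when the upper and lower curvature bounds differ.

\end{document}
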